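\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\aff}{\mathrm{aff}}
\newcommand{\affp}{\mathrm{affp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{1_{\{#1\}}}
\newcommand{\tO}{\widetilde O}
\newcommand{\mL}{\boldsymbol\Lambda}
\newcommand{\mPi}{\boldsymbol\Pi}
\newcommand{\mTh}{\boldsymbol\Theta}

\title{Exact Subspace Clustering via Thresholding:\\ The Critical Affinity in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

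\begin{abstract}
We study the thresholding based subspace clustering (TSC) algorithm of Heckel and B\"olcskei. The data are $N=Ln$ points, $n$ of them drawn uniformly from the unit sphere of each of $L$ subspaces of dimension $d$, and every point selects $q=n/\rho$ neighbors. The original guarantee excludes false connections when the affinities between the subspaces are at most $1/(13\log N)$. We prove that, with high probability, the unmodified algorithm finds $L$ and all labels when the squared affinities are at most $(1-\varepsilon)\log\rho/\log(\rho L)$, provided that $\rho$, $q/\log N$, and $d/\log^2N$ exceed a constant depending on $\varepsilon$. When $d$ and $q$ are at least a fixed power of $N$, we show that this bound is sharp as $\rho\to\infty$, and that an explicit $L\times L$ matrix decides the outcome of TSC for every arrangement of subspaces outside a critical window. In the same regime we locate the transition for random subspaces with randomly erased entries.
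\end{abstract}

\section{Introduction}

Consider $N$ unlabeled points in $\R^m$, each lying in one of $L$ unknown linear subspaces $\cS_1,\dots,\cS_L$. Subspace clustering asks for $L$ and for the partition of the points according to their subspaces; see \cite{vidal} for applications. In the usual semi-random model \cite{sc}, the subspaces are fixed, have dimension $d$, and carry $n$ random points each. The difficulty of an instance is measured by the affinities $\aff(\cS_k,\cS_l)\in[0,1]$, the root mean square cosines of the principal angles.

Heckel and B\"olcskei \cite{hb13} introduced the TSC algorithm. It joins each point to the $q$ points most correlated with it, reads off $L$ from the largest eigengap of the resulting graph, and applies spectral clustering. Their main result for intersecting subspaces \cite[Thm.~2]{hb13} states that, for $\rho=n/q\ge6$, the condition
\begin{equation}\label{eq:old}
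\max_{k\ne l}\aff(\cS_k,\cS_l)\le\frac1{13\log N}
\end{equation}
rules out, with high probability, edges between different subspaces. Like the earlier analysis of sparse subspace clustering by Soltanolkotabi and Cand\`es \cite{sc}, this does not show that the output is correct. Exact clustering is proved in \cite{hb15}, but for $q$ exponentially large in $d$.

Stronger guarantees are known for other algorithms. The greedy method of Park, Caramanis, and Sanghavi \cite{pcs} is exact for squared affinities of order $\log n/(\log(dL)\log(ndL))$, if $d$ is known and $n$ exceeds $d$ by logarithmic factors. Li and Gu \cite{lg} showed that false connections can be harmless. For two subspaces and a graph defined by one global threshold, they allow affinities close to $1$ and bound the fraction of misclassified points, without obtaining exactness. Wang, Liu, So, and Balzano \cite{wlsb} use such a graph to initialize the $K$-subspaces method. They prove exact clustering for affinities at most $1/2$, under assumptions that include known $L$ and $n\gtrsim d\gtrsim\log^3N$.

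{\bf Contributions:} We analyze all three steps of TSC as stated in \cite{hb13}, with $L$ unknown and arbitrarily large. Our first result replaces \eqref{eq:old} by
\begin{equation}\label{eq:new}
\max_{k\ne l}\aff^2(\cS_k,\cS_l)\le(1-\varepsilon)\frac{\log\rho}{\log(\rho L)}
\end{equation}
and concludes that $L$ and all labels are recovered. It suffices that $\rho$, $q/\log N$, and $d/\log^2N$ exceed a constant depending on $\varepsilon$. For given $\rho$ and $L$ the bound does not decay with $N$. It admits affinities close to $1$ when $\log L\ll\log\rho$, and $n$ may be much smaller than $d$.

When $d$ and $q$ are at least a fixed power of $N$, we reduce the behavior of TSC on an arbitrary arrangement to the spectrum of an $L\times L$ matrix. This gives explicit constants and shows that, for large $\rho$, the factor $1-\varepsilon$ in \eqref{eq:new} cannot be replaced by $1+\varepsilon$. In the same regime we treat uniformly random subspaces whose points have each entry observed with probability $\theta\ge\sqrt{d/m}/\log N$. For large $\rho$ and $L$ the transition occurs at $\theta^2(m-d)/d\sim\log L/\log\rho$. The negative results concern TSC with its eigengap rule; they are not information-theoretic limits.

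Several ingredients have precedents. A Gaussian block approximation for globally thresholded graphs, together with a diagonal dominance condition, appears in \cite{wlsb}. Decoupling followed by matrix concentration is used in \cite{lg} and, for general kernels, in \cite{krm}. Spectral gaps of spherical random geometric graphs are studied in \cite{lmsy,fz}. Comparison with a block diagonal graph is a standard approach to spectral clustering \cite{njw,bds}, and entrywise eigenvector bounds via series expansions appear in \cite{ebw}. Proofs are given in the appendices.

{\bf Notation:} Vectors and matrices are in boldface. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\m A\|_\infty$ for the largest $\ell_1$-norm of a row of $\m A$, and $\|\m A\|_{2,\infty}$ for the largest Euclidean norm of a row. The unit sphere of $\R^d$ is $S^{d-1}$. The variable $\xi$ is standard normal, and $Q(t)=\P[|\xi|\ge t]$. Logarithms are natural, and $c,C$ are positive absolute constants whose values may change.

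\section{The TSC algorithm}

Given $\m x_1,\dots,\m x_N$ and $q$, put $g_{ij}=|\ip{\m x_i}{\m x_j}|$. The algorithm of \cite{hb13} is the following.

{\bf Step 1:} For each $j$, let $T_j$ consist of the $q$ indices $i\ne j$ with the largest $g_{ij}$. Set $\m A_{ij}=g_{ij}(\ind{i\in T_j}+\ind{j\in T_i})$.

{\bf Step 2:} Let $\m D$ be the diagonal matrix of row sums of $\m A$, and let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $\m S=\m D^{-1/2}\m A\m D^{-1/2}$. Set $\hat L=\arg\max_i(\mu_i-\mu_{i+1})$. This is the eigengap rule for the normalized Laplacian $\m I-\m S$.

{\bf Step 3:} Let the columns of $\m V$ be orthonormal eigenvectors for $\mu_1,\dots,\mu_{\hat L}$. Apply k-means with $\hat L$ centers to the rows of $\m D^{-1/2}\m V$, or to the rows of $\m V$ scaled to unit norm.

These are the two versions of normalized spectral clustering in \cite{lux}, and our results cover both. By k-means we mean either global minimization of the k-means cost or, in polynomial time, Lloyd's iteration started from farthest-point seeding.

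\begin{definition}
TSC is \emph{exact} if $\hat L=L$ and Step 3 returns the partition $I_1,\dots,I_L$, where $I_l$ is the set of indices of the points drawn from $\cS_l$.
\end{definition}

{\bf Assumptions for performance analysis:} We use the model of \cite[Thm.~2]{hb13}. There are $L\ge2$ subspaces with orthonormal bases $\m U^{(l)}\in\R^{m\times d}$, and $|I_l|=n$ for all $l$. For $i\in I_l$ we have $\m x_i=\m U^{(l)}\m a_i$, with the $\m a_i$ independent and uniform on $S^{d-1}$.

{\bf Choice of $q$:} Throughout, $n=\rho q$ with $\rho\ge10/3$. We define $t_\rho$ and $h$ by
\[
Q(t_\rho)=\frac1\rho,\qquad h=\log\frac{\rho}{2\sqrt{1+\log\rho}} .
\]
Then $h\ge(\log\rho)/11>1/10$, and both $h$ and $t_\rho^2/2$ are asymptotic to $\log\rho$ as $\rho\to\infty$.

\section{Deterministic subspaces}

The two notions of affinity used in \cite{hb13} are
\[
\affp(\cS_k,\cS_l)=\|\m U^{(k)T}\m U^{(l)}\|,\qquad
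\aff(\cS_k,\cS_l)=\|\m U^{(k)T}\m U^{(l)}\|_F/\sqrt d .
\]
Our first result uses whichever is more favorable.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$ with the following property. Let $\alpha\in(0,1)$ be such that every pair $\cS_k,\cS_l$, $k\ne l$, satisfies
\begin{equation}\label{eq:alpha}
\min\Big\{\affp,\ \aff+3\,\affp\sqrt{(\log N)/d}\Big\}\le\alpha .
\end{equation}
If $d\ge C_\varepsilon\log\rho$, $(1-\alpha^2)q\ge C_\varepsilon\log N$, and
\begin{equation}\label{eq:cond}
\alpha^2\le\frac{h}{h+(1+\varepsilon)\log(C_\varepsilon L\log\rho)},
\end{equation}
then TSC is exact with probability at least $1-1/N$.
\end{theorem}

To obtain \eqref{eq:new}, apply Thm.~\ref{thm:main} with $\varepsilon/8$ in place of $\varepsilon$ and $\alpha^2=(1-\varepsilon/2)\log\rho/\log(\rho L)$. Its hypotheses follow from \eqref{eq:new} once
\[
\rho\ge C'_\varepsilon,\qquad q\ge C'_\varepsilon\log N,\qquad d\ge C'_\varepsilon\,\frac{\log(\rho L)}{\log\rho}\,\log N
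\]
for a suitable $C'_\varepsilon$. In particular, $d\ge C'_\varepsilon\log^2N$ is enough, and $d$ of order $\log N$ is enough when $L\le\rho$.

Since $\affp\le\sqrt d\,\aff$, condition \eqref{eq:old} gives \eqref{eq:alpha} with $\alpha=4/(13\sqrt{\log N})$, which satisfies \eqref{eq:cond} for $\rho\ge6$ and large $N$. Our affinity hypothesis is therefore weaker than \eqref{eq:old}. Unlike \cite[Thm.~2]{hb13}, we impose lower bounds on $d$ and $q$. For constant $\rho$ they ask only that $d$ and $n/\log N$ exceed a constant, and the probability estimate in \cite{hb13} also needs $n\gtrsim\log N$.

We next describe the outcome of TSC on an individual arrangement. Let $(\beta_{kl})$ be a symmetric $L\times L$ matrix with entries in $[0,1]$ and unit diagonal. Define $t_1,\dots,t_L$ and $\m B$ by
\begin{equation}\label{eq:B}
\sum_{k=1}^LQ(t_l/\beta_{kl})=\frac1\rho,\qquad
\m B_{kl}=\sqrt{\frac2\pi}\,\beta_{kl}\Big(e^{-t_k^2/(2\beta_{kl}^2)}+e^{-t_l^2/(2\beta_{kl}^2)}\Big),
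\end{equation}
where terms with $\beta_{kl}=0$ are zero. Scale the rows of $\m B$ to sum to one, let $1=\nu_1\ge\dots\ge\nu_L$ be the eigenvalues of the resulting matrix, and put
\[
\Gamma=\max\{\nu_L,0\}-\max_{i<L}(\nu_i-\nu_{i+1}).
\]

\begin{theorem}\label{thm:block}
For every $\eta>0$ there is an $N_0$ with the following property. Suppose that $N\ge N_0$ and $\min\{d,q\}\ge N^\eta$, and let $\beta_{kl}=\aff(\cS_k,\cS_l)$. With probability at least $1-1/N$:
\begin{enumerate}
\item[i.] Each $\mu_i$ is within $N^{-\eta/5}$ of the $i$th largest entry of $(\nu_1,\dots,\nu_L,0,\dots,0)\in\R^N$.
\item[ii.] If $\Gamma\ge1/\log N$, then TSC is exact. If $\Gamma\le-1/\log N$, then $\hat L\ne L$.
\item[iii.] If $\nu_L\ge1/\log N$, then Step 3, run with the true $L$, returns $I_1,\dots,I_L$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:sharp}
Under the assumptions of Thm.~\ref{thm:block}, put
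\[
\alpha_-^2=\frac{t_\rho^2}{t_\rho^2+2\log(4L-4)},\qquad
\alpha_+^2=\frac{\log(10\rho)}{\log(10\rho)+\log(1+L/2)} .
\]
If all pairs of subspaces have $\aff\le\alpha_-$, then TSC is exact with probability at least $1-1/N$. If all pairs have the same affinity $\aff=\alpha\ge\alpha_+$, then $\hat L=1$ with probability at least $1-1/N$.
\end{corollary}

As $\rho\to\infty$, both $\alpha_-^2$ and $\alpha_+^2$ are asymptotic to $\log\rho/\log(\rho L)$, uniformly in $L$. If also $L\to\infty$, then $1-\alpha_-^2\sim1-\alpha_+^2$. Every common affinity $\alpha$ occurs: take $\m U^{(l)}=\sqrt\alpha\,\m F_0+\sqrt{1-\alpha}\,\m F_l$, where $\m F_0,\dots,\m F_L$ are orthonormal bases of mutually orthogonal subspaces. Here $\aff=\affp=\alpha$, so \eqref{eq:new} is sharp for both notions of affinity.

For a common affinity $\alpha$, all $t_l$ equal some $t$, and
\begin{equation}\label{eq:equi}
\nu_2=\dots=\nu_L=\frac{1-r}{1+(L-1)r},\qquad
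\Gamma=\frac{1-(L+1)r}{1+(L-1)r},\qquad r=\alpha e^{-(\alpha^{-2}-1)t^2/2}.
\end{equation}
As $\alpha$ grows, $t$ increases and $t/\alpha$ decreases, so $r$ increases. For fixed $\rho$ and $L$, the critical affinity in the regime of Thm.~\ref{thm:block} is thus the solution of $r=1/(L+1)$. For any two subspaces and $\rho=6$ it is approximately $0.77$, whereas \eqref{eq:old} requires $1/(13\log N)$. Moreover, by \eqref{eq:sums} below, every node has asymptotically a fraction $(L-1)r/(1+(L-1)r)$ of its weight on false connections. An argument that excludes such connections therefore cannot reach any fixed $\alpha>0$ in this setting.

\section{Erasures}

We now let the subspaces be random and erase entries at random. As in \cite{hb13}, erased entries are set to zero, and TSC is run on the resulting vectors without further normalization.

\begin{theorem}\label{thm:erase}
Let $\eta>0$, let $N$ be sufficiently large in terms of $\eta$, and suppose that $\min\{d,q\}\ge N^\eta$. Let the $\m U^{(l)}$ be independent and uniformly distributed $m\times d$ matrices with orthonormal columns. Keep each entry of each point independently with probability $\theta$, where $\sqrt{d/m}/\log N\le\theta\le1$. Then the conclusions of Thm.~\ref{thm:block} hold with
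\[
\beta_{kl}^2=\frac{d}{d+\theta^2(m-d)},\qquad k\ne l .
\]
In particular, with probability at least $1-1/N$,
\[
\text{TSC is exact if }\ \theta^2\frac{m-d}d\ge\frac{2\log(4L-4)}{t_\rho^2},\qquad
\hat L=1\ \text{ if }\ \theta^2\frac{m-d}d\le\frac{\log(1+L/2)}{\log(10\rho)} .
\]
\end{theorem}

Without erasures, the transition is at $d/m\sim\log\rho/\log(\rho L)$ as $\rho\to\infty$. The ratio $d/m$ may thus tend to one if $\log L=o(\log\rho)$. For comparison, the greedy method of \cite{pcs} is exact when $d/m$ is at most an unspecified constant times $\log n/\log(ndL)$. For fixed $\rho$ and $L$ and small $d/m$, Thm.~\ref{thm:erase} shows that an observed fraction of order $\sqrt{d/m}$ suffices. In \cite[Thm.~3]{hb13} only a small fraction of the entries may be erased, but the erasure patterns are arbitrary, which we do not allow.

\appendix

\section{Auxiliary results}

We use concentration on the sphere \cite{ledoux}: if $f$ is $1$-Lipschitz and $\m a$ is uniform on $S^{d-1}$, then
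\begin{equation}\label{eq:levy}
\P[f(\m a)\ge\E f(\m a)+s]\le e^{-(d-2)s^2/2}.
\end{equation}
We also use Rudelson's form of the noncommutative Khintchine inequality \cite{rud}: for vectors $z_1,\dots,z_M$ in a Hilbert space, independent random signs $\epsilon_i$, and $p\ge\max\{2,\log M\}$,
\[
\Big(\E\Big\|\sum_i\epsilon_iz_i\otimes z_i\Big\|^p\Big)^{1/p}\le C\sqrt p\,\max_i\|z_i\|\,\Big\|\sum_iz_i\otimes z_i\Big\|^{1/2}.
\]
The first lemma is a variant of the decoupling bounds in \cite{lg,krm}.

\begin{lemma}\label{lem:kernel}
Let $y_1,\dots,y_M$ be independent, $M\le N$, and $p=\lceil5\log N\rceil$. Let $k_{ij}$ be bounded kernels with $k_{ij}(y,y')=k_{ji}(y',y)$ and $k_{ii}=0$. Define $\cT$ on $\bigoplus_jL^2(y_j)$ by $(\cT f)_i(y)=\sum_j\E[k_{ij}(y,y_j)f_j(y_j)]$. Suppose that $\E(\sum_jk_{ij}(y,y_j)^2)^p\le v^p$ for all $i$ and $y$. Then $\m K=(k_{ij}(y_i,y_j))$ satisfies $\|\m K\|\le C(\|\cT\|+\sqrt{pv})$ with probability at least $1-N^{-5}$.
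\end{lemma}

\begin{proof}
For at most $N$ independent bounded random vectors $z_i$, put $Z=(\E\|\sum z_i\otimes z_i\|^p)^{1/p}$, $b=\|\sum\E\,z_i\otimes z_i\|$, and $R=(\sum\E\|z_i\|^{2p})^{1/p}$. Symmetrization, Rudelson's inequality, and Cauchy--Schwarz give $Z\le b+C\sqrt{pRZ}$, whence
\begin{equation}\label{eq:rud}
Z\le2b+CpR .
\end{equation}
Fix $I\subset\{1,\dots,M\}$ and condition on $(y_j)_{j\notin I}$. The rows $z_i$ of the submatrix $\m K_{I,I^c}$ are then independent, and $\sum_i\E\,z_i\otimes z_i$ is the Gram matrix of the vectors $\psi_j=(k_{ij}(\cdot,y_j))_{i\in I}$, $j\notin I$, in $\bigoplus_{i\in I}L^2(y_i)$. Its norm is $\|\sum_j\psi_j\otimes\psi_j\|$. The $\psi_j$ are independent, $\|\psi_j\|^2\le v$, and $\sum_j\E\,\psi_j\otimes\psi_j=\cT_{I,I^c}\cT_{I,I^c}^*$. Applying \eqref{eq:rud} conditionally to the $z_i$, then to the $\psi_j$, and using $N^{1/p}\le e$, we obtain
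\[
(\E\|\m K_{I,I^c}\|^{2p})^{1/p}\le4\|\cT\|^2+Cpv .
\]
Finally, $\m K$ is four times the average over all $I$ of $\m K_{I,I^c}$ padded with zeros. Minkowski's and Markov's inequalities finish the proof.
\end{proof}

\begin{lemma}\label{lem:kmeans}
Let $\m c_1,\dots,\m c_L$ have mutual distances at least $\Delta>0$, and let $\|\m y_i-\m c_l\|\le\Delta/10$ for all $l$ and $i\in I_l$. Then both versions of k-means, applied to the $\m y_i$ with $L$ centers, return $I_1,\dots,I_L$.
\end{lemma}

\begin{proof}
Take $\Delta=1$. In the true partition each cluster costs at most $0.01n$. Given any $L$ centers, attach each to a nearest $\m c_l$. A center not attached to $\m c_l$ is at distance at least $0.4$ from the points of cluster $l$. A cluster without a center therefore costs at least $0.16n$. A cluster with exactly one center $\m z$ is served entirely by $\m z$ if $\|\m z-\m c_l\|<0.3$, and then costs at least its true cost; otherwise it costs at least $0.04n$. Clusters with several centers save at most $0.01n$ each, and they are no more numerous than clusters with none. Hence the true partition is the only minimizer.

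Distances are at most $0.2$ within clusters and at least $0.8$ between clusters. Farthest-point seeding thus picks one point from each cluster, and Lloyd's iteration produces the true partition and keeps it.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

We show that each cluster induces a good expander and that every node has a fraction $O(\gamma/\log\rho)$ of its weight on false connections, where $\gamma$ is small. The random walk on the graph then mixes within its cluster before it is likely to leave, which forces the leading eigenvectors to be nearly constant on clusters.

Fix a sufficiently small $\gamma\le\varepsilon/40$, and then take $C_\varepsilon$ large in terms of $\gamma$. The constants in $O(\cdot)$ are absolute. Put $\tau=\sqrt{(\log\rho)/d}$ and $\kappa=\alpha^{-2}-1$, so that \eqref{eq:cond} reads $\kappa h\ge(1+\varepsilon)\log(C_\varepsilon L\log\rho)$.

By \eqref{eq:alpha} and \eqref{eq:levy}, with probability at least $1-N^{-2}$,
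\begin{equation}\label{eq:leak}
\|\m U^{(k)T}\m x_i\|\le\alpha\qquad\text{for all }k\text{ and all }i\notin I_k .
\end{equation}
We will discard $O(N)$ further events of probability at most $N^{-5}$ each.

{\bf Spherical caps:} Let $u$ be the absolute value of a coordinate of a uniform point on $S^{d-1}$. Its density is proportional to $(1-s^2)^{(d-3)/2}$. Put $F(t)=\P[u\ge t]$ and $H(t)=-\frac{d-1}2\log(1-t^2)$. Integration gives
\[
W(t):=\E[u\ind{u\ge t}]=W(0)e^{-H(t)},\qquad\text{and}\qquad W(0)\ge\sqrt{2/(\pi d)} .
\]
Since $W(t)/F(t)=\E[u\mid u\ge t]$ is nondecreasing,
\begin{equation}\label{eq:ratio}
F(t')/F(t)\le W(t')/W(t)=e^{-(H(t')-H(t))},\qquad t\le t'<1 .
\end{equation}
The density of $u^2$ is proportional to $s^{-1/2}(1-s)^{(d-3)/2}$, and replacing $s$ by $s+z$ multiplies it by at most $e^{-(d-3)z/2}$. Hence
\begin{equation}\label{eq:over}
\P[u^2\ge t^2+z\mid u\ge t]\le e^{-(d-3)z/2},\qquad z\ge0 .
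\end{equation}

Define $t_-<t_+$ by $F(t_-)=(1+\gamma)/\rho$ and $F(t_+)=(1-\gamma)/\rho$. By \eqref{eq:ratio}, $F\le e^{-H}$, so $t_-^2\le2(\log\rho)/(d-1)$ and $t_+\le C\tau$. By \eqref{eq:over}, $\E[u\mid u\ge t_-]^2\le2(1+\log\rho)/(d-3)$. As $d$ is large,
\[
e^{-H(t_-)}=F(t_-)\,\E[u\mid u\ge t_-]/W(0)\le(1+\gamma)e^{-h}.
\]
With $w=W(t_+)$, and since $\tau$ is small, we conclude that
\begin{equation}\label{eq:caps}
H(t_-)\ge(1-10\gamma)h,\quad c\tau\le t_-\le t_+\le C\tau,\quad nw\ge cq\tau,\quad w\le W(t_-)\le(1+3\gamma)w .
\end{equation}

{\bf Correlations within a cluster:} For $b\in\{0,1,2\}$ and $t\in\{t_-,t_+\}$, \eqref{eq:over} shows that $X=(u/\tau)^b\ind{u\ge t}$ satisfies $\E X^j\le j!\,C^j/\rho$ for all $j\ge1$. By Bernstein's inequality, a sum of $n-1$ independent copies of $X$ deviates from its mean by more than $s$ with probability at most $2e^{-c\min\{s^2/q,s\}}$. Given $\m x_i$ with $i\in I_l$, the $g_{ij}$, $j\in I_l\setminus\{i\}$, are independent copies of $u$. We may therefore assume, for every $i$, that at least $q$ of them are $\ge t_-$, that at most $(1-\gamma/2)q$ of them are $\ge t_+$, and that
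\begin{equation}\label{eq:in}
\sum_{j\in I_l\setminus\{i\}}g_{ij}\ind{g_{ij}\ge t_\pm}=(1+O(\gamma))nw,\qquad
\sum_{j\in I_l\setminus\{i\}}g_{ij}^2\ind{g_{ij}\ge t_-}\le Cq\tau^2 .
\end{equation}

{\bf Correlations between clusters:} Condition on a point $\m x_i$, $i\in I_l$, that satisfies \eqref{eq:leak}. The $g_{ij}$, $j\notin I_l$, are independent, and each is distributed as $u$ times a factor of at most $\alpha$. Let $K$ be the number of them that are $\ge t_-$. Since $H$ is convex as a function of $t^2$, we have $H(t/\alpha)\ge H(t)/\alpha^2$. Thus \eqref{eq:ratio} gives $F(t_-/\alpha)\le F(t_-)e^{-\kappa H(t_-)}$, a bound that is trivial if $t_-\ge\alpha$. For $K_0=\gamma q/(4\log\rho)$ we get
\[
\frac{e\,\E K}{K_0}\le\frac{8e}\gamma L(\log\rho)\,e^{-(1-10\gamma)\kappa h}
\le e^{\kappa h/(1+\varepsilon)-(1-10\gamma)\kappa h}\le e^{-\varepsilon\kappa h/4}.
\]
Chernoff's bound and $\kappa\ge1-\alpha^2$ yield $\P[K\ge K_0]\le(e\,\E K/K_0)^{K_0}\le e^{-c\varepsilon\gamma\kappa q}\le N^{-5}$.

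Given the set of these $K$ indices, the excesses $g_{ij}^2-t_-^2$ are independent and, by \eqref{eq:over}, dominated by exponential variables of mean $2/(d-3)$. Their sum is at most $C(K+\log N)/d$ with probability at least $1-N^{-5}$. Using $g\le g^2/t_-$ for $g\ge t_-$, we obtain
\begin{equation}\label{eq:out}
\sum_{j\notin I_l}g_{ij}\ind{g_{ij}\ge t_-}\le C\tau\Big(K_0+\frac{\log N}{\log\rho}\Big)\le\delta\,nw,\qquad\delta:=\frac{C\gamma}{\log\rho}.
\end{equation}
Since $K_0\le\gamma q/4$, each point has fewer than $q$ correlations $\ge t_+$ and at least $q$ correlations $\ge t_-$. Consequently,
\begin{equation}\label{eq:sand}
2g_{ij}\ind{g_{ij}\ge t_+}\le\m A_{ij}\le2g_{ij}\ind{g_{ij}\ge t_-},\qquad i\ne j .
\end{equation}

{\bf The eigengap:} Let $\phi(s)=|s|\ind{|s|\ge t_+}$. The operator on $L^2(S^{d-1})$ with kernel $\phi(\ip{\m a}{\m a'})-w$ annihilates constants. By the Funk--Hecke formula \cite{ah}, it acts on spherical harmonics of degree $j\ge1$ as multiplication by $\E[\phi(s)P_j(s)]$, where $s=\ip{\m a}{\m a'}$ and $P_j$ is the Gegenbauer polynomial with $P_j(1)=1$. This vanishes for odd $j$. Laplace's formula \cite{ah} states that $P_j(s)=\E(s+\mathrm i\sqrt{1-s^2}\,z)^j$, where $z$ is a coordinate of a uniform point on $S^{d-2}$. It gives $|P_j(s)|\le s^2+1/(d-1)$ for $j\ge2$. By \eqref{eq:over} and \eqref{eq:caps}, the operator therefore has norm at most $C\tau^3/\rho+w/(d-1)\le C\tau^2w$.

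Apply Lemma~\ref{lem:kernel} in each cluster to the kernel $(\phi-w)/(nw)$. We have $\|\cT\|\le C\tau^2$, and the Bernstein bound with $b=2$ allows $v=C/q$. Let $\boldsymbol\Phi$ have entries $\phi(g_{ij})/(nw)$ for distinct $i,j$ in the same cluster and zeros elsewhere. Let $\mPi$ be the orthogonal projection onto the vectors that are constant on clusters. Then
\[
\|\boldsymbol\Phi-\mPi\|\le C\big(\tau^2+\sqrt{(\log N)/q}\big)+1/n\le\gamma .
\]

From now on divide $\m A$ and $\m D$ by $2nw$, which does not affect TSC. By \eqref{eq:in}--\eqref{eq:sand}, $\|\m D-\m I\|=O(\gamma)$, and $\m A-\boldsymbol\Phi$ is symmetric and nonnegative with row sums $O(\gamma)$. Hence $\|\m S-\mPi\|=O(\gamma)$, and Weyl's inequality gives $\hat L=L$.

{\bf The eigenvectors:} Form $\m A_0$ from $\m A$ by deleting, in each row, the entries that join different clusters and adding their sum to the diagonal. Then $\m A_0$ is symmetric and block diagonal, and has the same row sums as $\m A$. By \eqref{eq:out}, $\|\m A-\m A_0\|\le\|\m A-\m A_0\|_\infty\le2\delta$.

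Put $v_l=\sum_{i\in I_l}\m D_{ii}$ and $\m e_l=\m D^{1/2}\m 1_{I_l}/\sqrt{v_l}$. The $\m e_l$ are orthonormal eigenvectors of $\m D^{-1/2}\m A_0\m D^{-1/2}$ with eigenvalue $1$. This matrix is within $O(\gamma)$ of $\mPi$, so its other eigenvalues lie in $[-1/2,1/2]$. With $\mL=\mathrm{diag}(\mu_1,\dots,\mu_L)$, the Weyl and Davis--Kahan inequalities give
\begin{equation}\label{eq:dk}
\|\mL-\m I\|=O(\delta),\qquad\Big\|\m V\m V^T-\sum_l\m e_l\m e_l^T\Big\|=O(\delta).
\end{equation}

Consider the stochastic matrices $\m P=\m D^{-1}\m A$, $\m P_0=\m D^{-1}\m A_0$, and $\mPi_0=\m D^{-1/2}(\sum_l\m e_l\m e_l^T)\m D^{1/2}$. For $J\ge2$ we have $\m P_0^J-\mPi_0=\m P_0(\m P_0^{J-1}-\mPi_0)$. The second factor is block diagonal, with operator norm $O(2^{-J})$ and $\|\cdot\|_\infty$-norm at most $2$. By \eqref{eq:in}, each row of $\m P_0$ consists of a diagonal entry $O(\delta)$ and a vector of Euclidean norm $O(q^{-1/2})$ supported on one cluster. Cauchy--Schwarz on the $n$ coordinates of that cluster gives $\|\m P_0^J-\mPi_0\|_\infty=O(\delta+2^{-J}\sqrt\rho)$. Telescoping gives $\|\m P^J-\m P_0^J\|_\infty=O(J\delta)$. Take $J=\lceil\log_2(\sqrt\rho/\gamma)\rceil$. Then $J\delta=O(\sqrt\gamma)$, so
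\[
\|\m P^J-\mPi_0\|_\infty=O(\sqrt\gamma),\qquad\|\mL^J-\m I\|=O(\sqrt\gamma).
\]

The matrix $\m Y=\sqrt n\,\m D^{-1/2}\m V$ satisfies $\m P^J\m Y=\m Y\mL^J$. Therefore
\[
\|\m Y-\mPi_0\m Y\|_{2,\infty}=\|\m Y(\m I-\mL^J)+(\m P^J-\mPi_0)\m Y\|_{2,\infty}\le C\sqrt\gamma\,\|\m Y\|_{2,\infty}.
\]
For $i\in I_l$, row $i$ of $\mPi_0\m Y$ is $\m c_l=\sqrt{n/v_l}\,\m V^T\m e_l$, and $\ip{\m c_k}{\m c_l}=\ind{k=l}+O(\gamma)$ by \eqref{eq:dk}. It follows that $\|\m Y\|_{2,\infty}\le2$, and then that row $i$ of $\m Y$ is within $O(\sqrt\gamma)$ of $\m c_l$. The same holds for the normalized rows of $\m Y$, which are the normalized rows of $\m V$. Lemma~\ref{lem:kmeans} completes the proof. \qed

\section{Proof of Theorem \ref{thm:block}}

We prove a more general statement that also covers erasures. Put $\omega=N^{-\eta/2}$ and $\zeta=N^{-\eta/3}$. Throughout, $N$ is large in terms of $\eta$, and $\tO(x)$ denotes a quantity bounded in absolute value by $x$ times a power of $\log N$ that depends only on $\eta$. Note that $\eta\le1$.

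\begin{proposition}\label{prop}
Let $\m x_i=\m R_i\m a_i$, where the $\m a_i$ are uniform on $S^{d-1}$, the law of $\m R_i\in\R^{m\times d}$ depends only on the cluster of $i$, and all these variables are independent. Let $\min\{d,q\}\ge N^\eta$, and let $(\beta_{kl})$ be as in \eqref{eq:B}. Suppose that for all $k,l$, and for independent $\m R$ from cluster $k$, $\m R'$ from cluster $l$, and uniform $\m a$,
\begin{equation}\label{eq:H}
\big|\|\m R^T\m R'\m a\|-\beta_{kl}\big|\le\omega\log^3N\quad\text{and}\quad\|\m R^T\m R'\|\le\log^3N
\end{equation}
with probability at least $1-N^{-200}$. Then statements i--iii of Thm.~\ref{thm:block} hold with probability at least $1-N^{-4}$.
\end{proposition}

For Thm.~\ref{thm:block}, take $\m R_i=\m U^{(l)}$ for $i\in I_l$. The function $\m a\mapsto\|\m U^{(k)T}\m U^{(l)}\m a\|$ is $1$-Lipschitz and has mean square $\beta_{kl}^2$. By \eqref{eq:levy}, its mean is $\beta_{kl}+O(d^{-1/2})$ and \eqref{eq:H} holds. It remains to prove the proposition.

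{\bf Gaussian approximation:} We use the standard facts that $Q(s)e^{s^2/2}$ is decreasing and that $1/2\le-Q'(s)/Q(s)\le1+s$ for $s\ge0$. Since $1/(\rho L)\le Q(t_l)\le1/\rho<Q(1)$, we have $1\le t_l\le\sqrt{2\log N}$.

Let $f,f'$ be functions of the form $s^b\ind{s\in I}$, with $b\in\{0,1\}$ and $I\subset[1/2,\log N]$ an interval. Put $\bar f(\beta)=\E f(\beta|\xi|)$ for $\beta\in[0,1]$. Suppose that $\m v,\m v'\in\R^d$ have norms $\beta+\tO(\omega)$ and inner product $\tO(\omega)$. We claim that
\begin{align*}
\E f(\sqrt d\,|\ip{\m v}{\m a}|)&=(1+\tO(\omega))\bar f(\beta)+O(N^{-50}),\\
\E\big[f(\sqrt d\,|\ip{\m v}{\m a}|)\,f'(\sqrt d\,|\ip{\m v'}{\m a}|)\big]&=(1+\tO(\omega))\bar f(\beta)\bar f'(\beta)+O(N^{-50}).
\end{align*}
If $\beta\le1/\log N$, all terms are $O(N^{-50})$ by \eqref{eq:levy}. Otherwise, let $\boldsymbol\Sigma=\beta^2\m I+\tO(\omega)$ be the Gram matrix of $\m v,\m v'$. The density of $\sqrt d\,(\ip{\m v}{\m a},\ip{\m v'}{\m a})$ is
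\[
\frac{d-2}{2\pi d\sqrt{\det\boldsymbol\Sigma}}\big(1-\m z^T\boldsymbol\Sigma^{-1}\m z/d\big)_+^{(d-4)/2}.
\]
On $[-\log N,\log N]^2$ this is $1+\tO(\omega)$ times the $\mathcal N(0,\beta^2\m I)$ density, which proves the second formula. The first follows in the same way from the one-dimensional density.

Write $G(\m x,\m y)=\sqrt d\,|\ip{\m x}{\m y}|$. Call a point $\m x$ of cluster $l$ \emph{good} if, for every $k$, the probability over $\m R$ from cluster $k$ that $|\|\m R^T\m x\|-\beta_{kl}|>\omega\log^3N$ is at most $N^{-100}$. By \eqref{eq:H} and Markov's inequality, a point is good with probability at least $1-N^{-99}$. For good $\m x$ and random $\m y$ from cluster $k$,
\begin{equation}\label{eq:one}
\E_{\m y}f(G(\m x,\m y))=(1+\tO(\omega))\bar f(\beta_{kl})+O(N^{-50}).
\end{equation}
Let $\m x$ and $\m x'=\m R'\m a'$ be independent points of cluster $l$. By \eqref{eq:H} and \eqref{eq:levy}, with probability $1-O(N^{-200})$ the vectors $\m R^T\m x$ and $\m R^T\m x'$ have norms $\beta_{kl}+\tO(\omega)$ and inner product $\ip{\m R'^T\m R\m R^T\m x}{\m a'}=\tO(\omega)$. Hence, outside a set of pairs $(\m x,\m x')$ of probability $O(N^{-100})$,
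\begin{equation}\label{eq:two}
\E_{\m y}\big[f(G(\m x,\m y))f'(G(\m x',\m y))\big]=(1+\tO(\omega))\bar f(\beta_{kl})\bar f'(\beta_{kl})+O(N^{-50}).
\end{equation}

{\bf Neighborhoods and degrees:} The estimates in this step hold simultaneously with probability at least $1-N^{-10}$. We may assume that all points are good and that $G_{ij}=G(\m x_i,\m x_j)\le\log N$ for all $i\ne j$. Given $\m x_i$ alone, the $G_{ij}$, $j\ne i$, are independent, and all concentration bounds are applied under this conditioning.

Let $i\in I_l$. Increasing $t$ by $\zeta$ multiplies $Q(t/\beta)$ by at most $e^{-\zeta/2}$. By \eqref{eq:B} and \eqref{eq:one}, the expected number of $G_{ij}$ in $[t_l-\zeta,\log N]$ is thus at least $(1+\zeta/4)q$, and the expected number in $[t_l+\zeta,\log N]$ is at most $(1-\zeta/4)q$. Since $\zeta^2q\ge N^{\eta/3}$, Chernoff's bound shows that the $q$th largest $G_{ij}$ is within $\zeta$ of $t_l$.

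Multiply $\m A$ and $\m D$ by $\sqrt d$. Define
\[
f_{kl}(s)=s\big(\ind{t_k\le s\le\log N}+\ind{t_l\le s\le\log N}\big),\qquad\delta_l=n\sum_k\m B_{kl},
\]
and let $\m K_{ij}=f_{kl}(G_{ij})$ for distinct $i\in I_l$ and $j\in I_k$, with $\m K_{ii}=0$. We have $\bar f_{kl}(\beta_{kl})=\m B_{kl}+O(N^{-50})$. Since $t_k,t_l\ge1$, we also have $\m B_{kl}\ge Q(t_k/\beta_{kl})+Q(t_l/\beta_{kl})$, and so $\delta_l\ge q$.

The entries $\m A_{ij}$ and $\m K_{ij}$ differ only if $G_{ij}$ is within $\zeta$ of $t_k$ or $t_l$. By \eqref{eq:one} and the bound on $-Q'/Q$, this has conditional probability $\tO(\zeta)\m B_{kl}+O(N^{-50})$. Bernstein's inequality therefore gives
\begin{equation}\label{eq:AK}
\sum_j|\m A_{ij}-\m K_{ij}|=\tO(\zeta\delta_l).
\end{equation}
It also shows that the sum of $\m K_{ij}$ over $j\in I_k$, or over all $j$, is within $\tO(\sqrt{\delta_l})=\tO(\omega\delta_l)$ of its conditional mean. With \eqref{eq:one} and \eqref{eq:AK} we obtain, for all $k,l$ and $i\in I_l$,
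\begin{equation}\label{eq:sums}
\m D_{ii}=(1+\tO(\zeta))\delta_l,\qquad\sum_{j\in I_k}\m A_{ij}=n\m B_{kl}+\tO(\zeta\delta_l).
\end{equation}

{\bf The spectrum:} Let $\m Z$ have columns $\m 1_{I_l}/\sqrt n$, let $\widehat{\m B}_{kl}=n\m B_{kl}/\sqrt{\delta_k\delta_l}$, and put $\bar{\m S}=\m Z\widehat{\m B}\m Z^T$. The eigenvalues of $\widehat{\m B}$ are $\nu_1,\dots,\nu_L$. The matrix $\bar{\m S}$ has entries $\m B_{kl}/\sqrt{\delta_k\delta_l}$ and norm $1$.

Let $T_{kl}$ be the integral operator with kernel $f_{kl}(G(\m x,\m y))-\m B_{kl}$, for $\m x$ from cluster $l$ and $\m y$ from cluster $k$. Bounding $\|T_{kl}T_{kl}^*\|$ by the Hilbert--Schmidt norm and using \eqref{eq:one} and \eqref{eq:two},
\begin{align*}
\|T_{kl}\|^4&\le\E_{\m x,\m x'}\Big(\E_{\m y}\big[(f_{kl}(G(\m x,\m y))-\m B_{kl})(f_{kl}(G(\m x',\m y))-\m B_{kl})\big]\Big)^2\\
&=\tO(\omega^2)\m B_{kl}^4+\tO(N^{-99}).
\end{align*}
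Apply Lemma~\ref{lem:kernel} to the kernels
\[
k_{ij}(\m x,\m y)=\frac{f_{kl}(G(\m x,\m y))-\m B_{kl}}{\sqrt{\delta_k\delta_l}}\,\ind{\m x,\m y\text{ good}},\qquad i\in I_l,\ j\in I_k,\ i\ne j .
\]
The indicator does not increase operator norms, so block $(i,j)$ of $\cT$ has norm at most $\tO(\sqrt\omega)\bar{\m S}_{ij}+N^{-24}$. Hence $\|\cT\|=\tO(\sqrt\omega)$. Moreover,
\[
\sum_jk_{ij}^2\le\frac{\tO(1)}{q\delta_l}\Big(\delta_l+\sum_j\m K_{ij}\Big).
\]
For good $\m x_i$, the last sum has independent terms bounded by $2\log N$ and mean at most $2\delta_l$, so we may take $v=\tO(1/q)$.

After scaling by $1/\sqrt{\delta_k\delta_l}$, the matrix $\m A-\m K$ has norm $\tO(\zeta)$, by \eqref{eq:AK} and Schur's test with weights $\sqrt{\delta_l}$. The diagonal entries of $\bar{\m S}$ are at most $1/n$, and replacing $\delta_l$ by $\m D_{ii}$ costs $\tO(\zeta)$ by \eqref{eq:sums}. Thus, with probability at least $1-N^{-4}$,
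\begin{equation}\label{eq:E}
\|\m E\|=\tO(N^{-\eta/4}),\qquad\m E:=\m S-\bar{\m S}.
\end{equation}
Statement i follows from Weyl's inequality.

If $\nu_L>0$, the $L$th gap of the sorted list in statement i exceeds the largest other gap by exactly $\Gamma$. If $\nu_L\le0$, then $\Gamma\le0$ and the $L$th gap is zero. Some other gap is then at least $|\Gamma|/2$, because inserting zeros splits at most one gap into two nonzero parts. Hence $\hat L=L$ if $\Gamma\ge1/\log N$, and $\hat L\ne L$ if $\Gamma\le-1/\log N$. In the first case $\nu_L\ge1/\log N$, so statement ii follows once we prove statement iii.

{\bf The eigenvectors:} Assume that $\nu_L\ge1/\log N$. We have $n\m B_{ll}/\delta_l=\widehat{\m B}_{ll}\ge\nu_L$ and $\m B_{ll}\le2(1+t_l)Q(t_l)=\tO(1/\rho)$. Therefore $q\le\delta_l=\tO(q)$ for all $l$, and $\|\m E\|_\infty=\tO(1)$. By \eqref{eq:sums}, each entry $\sum_{j\in I_k}\m E_{ij}$ of $\sqrt n\,\m E\m Z$ is $\tO(\zeta)$. The rows of this matrix have $\ell_1$-norm $\tO(1)$, so $\sqrt n\,\|\m E\m Z\|_{2,\infty}=\tO(\sqrt\zeta)$.

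Let $\m V$ and $\mL$ contain the $L$ leading eigenvectors and eigenvalues of $\m S$, so that $\|\mL^{-1}\|\le2\log N$. Put $\m X=\widehat{\m B}\m Z^T\m V\mL^{-1}$. Then $\m V=\m Z\m X+\m E\m V\mL^{-1}$. By \eqref{eq:E}, the square matrix $\m X$ has singular values $1+o(1)$, so its rows are nearly orthonormal. Iterating the identity $J=\lceil4/\eta\rceil$ times gives
\[
\m V-\m Z\m X=\sum_{j=1}^{J-1}\m E^{j-1}(\m E\m Z)\m X\mL^{-j}+\m E^J\m V\mL^{-J}.
\]
We bound the sum using $\|\m E\|_\infty$ and $\|\m E\m Z\|_{2,\infty}$, and the last term using $\|\m E\|^J=\tO(1/N)$. This yields $\sqrt n\,\|\m V-\m Z\m X\|_{2,\infty}=\tO(\sqrt\zeta)$.

For $i\in I_l$, row $i$ of $\sqrt n\,\m V$ is thus within $\tO(\sqrt\zeta)$ of row $l$ of $\m X$, and Lemma~\ref{lem:kmeans} applies to the normalized rows. Likewise, row $i$ of $\sqrt{nq}\,\m D^{-1/2}\m V$ is within $\tO(\sqrt\zeta)$ of $\sqrt{q/\delta_l}$ times row $l$ of $\m X$. The mutual distances of these $L$ vectors are at least a negative power of $\log N$, so Lemma~\ref{lem:kmeans} applies again. \qed

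\section{Proofs of Corollary \ref{cor:sharp} and Theorem \ref{thm:erase}}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
Suppose that $\beta_{kl}\le\alpha_-$ for $k\ne l$, and put $r_0=e^{-(\alpha_-^{-2}-1)t_\rho^2/2}=1/(4L-4)$. Since $t_l\ge t_\rho$ and $Q(s)e^{s^2/2}$ is decreasing, $Q(t_l/\beta_{kl})\le r_0Q(t_l)$ for $k\ne l$. By \eqref{eq:B}, $Q(t_l)\ge\frac45Q(t_\rho)$, and the same monotonicity gives $e^{-t_l^2/2}\ge\frac45e^{-t_\rho^2/2}$. On the other hand, $\m B_{kl}\le2\sqrt{2/\pi}\,r_0e^{-t_\rho^2/2}$ for $k\ne l$. Hence $\sum_{k\ne l}\m B_{kl}\le\frac5{16}\m B_{ll}$. Gershgorin's theorem yields $\nu_L\ge11/21$, so $\Gamma\ge2\nu_L-1\ge1/21$, and TSC is exact by Thm.~\ref{thm:block}.

Now suppose that $\beta_{kl}=\alpha\ge\alpha_+$ for all $k\ne l$. With $\kappa=\alpha^{-2}-1$, this means $(10\rho)^{-\kappa}\ge2/(L+2)$. We show that $\nu_2\le1/3$ in \eqref{eq:equi}. If $Q(t)\le1/(6\rho)$, then
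\[
\nu_2\le\frac1{1+(L-1)r}=\frac{\m B_{ll}}{\sum_k\m B_{kl}}\le\frac{2(1+t)Q(t)}{2t/\rho}\le\frac13,
\]
since $t\ge1$. Otherwise $e^{-t^2/2}\ge Q(t)>1/(6\rho)$. As $\alpha\ge e^{-\kappa/2}$, we get $r\ge(6\sqrt e\,\rho)^{-\kappa}\ge2/(L+2)$, which is equivalent to $\nu_2\le1/3$. The list in Thm.~\ref{thm:block}.i thus has first gap at least $2/3$ and all other gaps at most $1/3$, so $\hat L=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:erase}]
Put $\sigma^2=\theta^4+\theta^2(1-\theta^2)d/m$. Then $\sigma^2\ge\max\{\theta^4,\theta^2d/m\}$, and $\beta_{kl}^2=\theta^2d/(m\sigma^2)$ for $k\ne l$. Rescaling all points does not affect TSC, so we may take $\m R_i=\boldsymbol\Omega_i\m U^{(l)}/\sqrt\sigma$ for $i\in I_l$, where $\boldsymbol\Omega_i$ is the diagonal mask of point $i$. In \eqref{eq:H} we then have $\m R^T\m R'=\m U^{(k)T}\mTh\m U^{(l)}/\sigma$, where $\mTh$ is diagonal with independent Bernoulli$(\theta^2)$ entries.

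We first verify \eqref{eq:H} over the joint randomness of the bases, $\mTh$, and $\m a$. Each estimate below fails with probability $O(e^{-c\log^2N})$. We use the following fact \cite{dg}: if $j\ge4\log^2N$, the projection of a unit vector onto a uniformly random $j$-dimensional subspace of $\R^M$ has squared norm $(j/M)(1+O(j^{-1/2}\log N))$, with failure probability of that order.

Write $\omega'=\omega\log^2N$. Since $\theta^2m\ge d/\log^2N$, the rank of $\mTh$ is $\theta^2m(1+O(\omega'))$. The vector $\m x=\m U^{(l)}\m a$ is uniform on $S^{m-1}$, so $s=\|\mTh\m x\|^2=\theta^2(1+O(\omega'))$. For $k\ne l$, independence of $\m U^{(k)}$ gives
\[
\|\m U^{(k)T}\mTh\m x\|^2=s\,\frac dm\,(1+O(\omega'))=\beta_{kl}^2\sigma^2(1+O(\omega')).
\]
Given $\m x$, the space $\cS_l$ is spanned by $\m x$ and a uniformly random $(d-1)$-dimensional subspace of $\m x^\perp$. Since $\ip{\m x}{\mTh\m x}=s$,
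\[
\|\m U^{(l)T}\mTh\m x\|^2=s^2+(s-s^2)\frac{d-1}{m-1}(1+O(\omega'))=\sigma^2(1+O(\omega')).
\]
This proves the first part of \eqref{eq:H}.

For the second part, apply \eqref{eq:levy} in $\R^m$ to $\ip{\m y}{\m U^{(l)}\m v}$, with $\m y$ and $\m v$ in $1/4$-nets of the unit spheres of the range of $\mTh$ and of $\R^d$. There are at most $9^{\mathrm{rank}\,\mTh+d}$ such pairs, so $\|\mTh\m U^{(l)}\|^2\le C(\theta^2+d/m)$. Consequently,
\[
\|\m R^T\m R'\|\le C(\theta^2+d/m)/\theta^2\le C\log^2N .
\]

By Markov's inequality and a union bound over $k,l$, with probability at least $1-N^{-10}$ the bases are such that \eqref{eq:H} holds with conditional probability at least $1-N^{-200}$ for all $k,l$. Prop.~\ref{prop}, applied conditionally on the bases, gives the first assertion. The two explicit conditions are $\beta_{kl}\le\alpha_-$ and $\beta_{kl}\ge\alpha_+$, so the remaining assertions follow from the proof of Cor.~\ref{cor:sharp}.
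\end{proof}

\end{document}
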